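\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title[Ignoring a Single-Index First Step]{How Far Can a Single-Index First Step Be Ignored?\\ Exact Minimax Rates When Only Its Accuracy Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Song (2013) argues that the estimation of a single index can be ignored when one
estimates a conditional expectation functional. His argument uses the convergence rate
of the first step and the second-order flatness of the functional in the index. We grant
flatness and find the exact reach of this principle for the functional
$\E[S\,\E[W\mid\text{index}]]$. The variables are bounded, and only the regression of $W$ on
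the index is assumed smooth. The second step is any function of the sample and of a
first-step estimate, which may depend on that sample and is known only to have root mean
squared error at most $c$. With $d\le n$ index coefficients and $1/n\le c\le(d/n)^{1/4}$, the
minimax bias has order $(c^2d/n)^{1/3}$, and the minimax risk has order
$n^{-1/2}+(c^2d/n)^{1/3}$. For a H\"older index class with entropy exponent $b<2$, the
critical first-step rate is $n^{-(2+b)/8}$ rather than $n^{-1/4}$, even at a fixed
distribution. A nearest neighbor estimator evaluated at a randomly perturbed index attains
these limits.

\medskip
\noindent\textsc{Key words.} Generated regressors; minimax lower bounds; cube-root
asymptotics; symmetrized nearest neighbors; randomization.
\end{abstract}
\maketitle

\section{Introduction}

Applied researchers often compress many covariates into an estimated index and then match
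or regress on it. The index may come from a procedure that is hard to analyze or to rerun,
such as maximum score estimation, or it may be supplied by someone else. It is therefore
useful to have a second step whose validity requires nothing of the first step except its
accuracy.

Song (2013) proposes such a theory for functionals of the form
$a(\theta)=\E[S\cdot\E[W\mid X^\top\theta]]$. Its key ingredient is the flatness property
\begin{equation}\label{flat0}
|a(\theta)-a(\theta_0)|\le C\|\theta-\theta_0\|^2 .
\end{equation}
His Theorem 1 states that any $n^{1/3}$-consistent estimator of $\theta_0$, even one computed
from the same sample, can be treated as the true value. He assumes that the regression of $W$
on the index is smooth, and makes no such assumption for the regression of $S$. His appendix
goes further and works with infinite dimensional index classes and neighborhoods of radius
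$o(n^{-1/4})$.

This paper asks how inaccurate the first step can be, and how rich the index can be, before
\emph{every} second step fails. We keep Song's smoothness conditions, take $S$ and $W$
bounded, and assume (\ref{flat0}).\footnote{Song's Lemma A1 presents (\ref{flat0}) as a
consequence of regularity conditions. It is in fact a restriction on $\theta_0$, since the
gradient of $a$ is nonzero in general (Hahn and Ridder (2013)). Formula (\ref{aform}) below
gives a regular design with nonconstant $a$. We use none of Song's results in our proofs.}
The second step knows the index class. It sees the sample of $(S,W,X)$ and an estimate
$\hat\theta$ with root mean squared error at most $c$, but it does not know how $\hat\theta$ was
produced.

Our main result is that the minimax bias has order $\delta_n$ and the minimax risk has order
$n^{-1/2}+\delta_n$, where
\begin{equation}\label{delta}
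\delta_n=\begin{cases}(c^2d/n)^{1/3}&\text{for a linear index with $d\le n$ coefficients,}\\
(c^2/n)^{2/(6+b)}&\text{for a H\"older index class with entropy exponent $b$.}\end{cases}
\end{equation}
This holds whenever $1/n\le c\le\delta_n^{1/2}$, a range that contains $[1/n,n^{-1/4}]$. It has
three consequences.

First, in fixed dimension the worst-case effect of a cube-root first step on the bias is
$n^{-5/9}$. This is larger than the order $c^2=n^{-2/3}$ suggested by (\ref{flat0}), and no
bias correction reduces it.

Second, root-$n$ estimation is possible in this range exactly when $c^2d=O(n^{-1/2})$. At the
accuracy $c=(d/n)^{1/3}$ the condition reads $d=O(n^{1/10})$.

Third, a Donsker class and an $o(n^{-1/4})$ first step are not enough. For $0<b<2$ the
critical first-step rate is $n^{-(2+b)/8}$. We also prove this for fixed distributions whose
regressions vary continuously with the index. With a larger exponent, our estimator has the
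same normal limit as the estimator that knows $\theta_0$. With a smaller exponent, every
estimator fails to be root-$n$ consistent at some such distribution.

The lower bounds rest on two first steps that move the true index only slightly, and yet
give the second step exactly the same distribution of inputs under two different values of
the parameter. The upper bounds are attained by a version of Song's symmetrized nearest
neighbor (SNN) estimator, evaluated after Gaussian noise is added to $\hat\theta$.

The closest work is on generated regressors. Andrews (1994), Mammen, Rothe and Schienle
(2012, 2016) and Escanciano, Jacho-Ch\'avez and Lewbel (2014) give sufficient conditions on the
accuracy and complexity of a first step for particular second steps. Cattaneo, Jansson and Ma
(2019) derive and correct the bias caused by a least squares first step with many covariates.
Chernozhukov et al.\ (2018) avoid complexity conditions by sample splitting, and Chen,
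Syrgkanis and Austern (2022) by a stability assumption. The optimality theory for black-box
first steps in Balakrishnan, Kennedy and Wasserman (2023) and Gu, Yin, Cai and Fan (2026) allows
the first step to be fitted on separate data. We know of no earlier result that shows a
polynomial loss for all second steps within a known Donsker class, or that gives its order.

The upper bound uses known ideas. Perturbing the first step is a relative of Le Cam's
discretization, which Abadie and Imbens (2016) apply to matching. The information inequality
is that of Russo and Zou (2016) and Xu and Raginsky (2017). Neu, Dziugaite, Haghifam and Roy
(2021) and Wang and Mao (2022) balance Gaussian noise against curvature in upper bounds on
generalization error, and a cube root appears in the latter. Chatterjee (2021) applies
bounded differences to a rank-neighbor statistic. The lower bound compares two mixtures, as in
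Tsybakov (2009, Section 2.7.4). The construction that makes them coincide is our main
contribution.

Section 2 describes the problem and the idea behind the rate. Section 3 states the results,
and Section 4 concludes. All proofs are in the Appendix.

\section{The Setting, Examples, and the Main Idea}

\subsection{The Setting}

Let $\D=\{(S_i,W_i,X_i)\}_{i=1}^n$ be a random sample from a law $P$, where $S$ and $W$ are
scalars and $X=(X_1,X_2)$ with $X_1$ scalar. The index is
\[
\lambda_\theta(X)=X_1+\theta(X_2),\qquad\theta\in\Theta ,
\]
where $\Theta$ is a known set of functions with a known Hilbert norm $\|\cdot\|$. Let $F_\theta$
be the CDF of $\lambda_\theta(X)$, and put $U_\theta=F_\theta(\lambda_\theta(X))$,
\[
\mu_\theta(u)=\E[W\mid U_\theta=u],\qquad m_\theta(u)=\E[S\mid U_\theta=u],\qquad
a(\theta)=\E[S\,\mu_\theta(U_\theta)].
\]
The parameter of interest is $\beta_0=a(\theta_0)$. This is Song's parameter when his
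$\varphi$ and $H$ are identity maps and $D=1$. A subscript $0$ stands for $\theta_0$. We do not
require that $P$ determine $\theta_0$, which is typically identified through other variables,
such as a binary choice.

A \emph{first step of accuracy $c$} at $(P,\theta_0)$ is any random element $\hat\theta$ of
$\Theta$, defined jointly with $\D$, such that
\[
\E\|\hat\theta-\theta_0\|^2\le c^2 .
\]
This is a finite sample form of Song's Assumption C2. The first step may use $\D$ together with
variables that the second step does not see. A \emph{second step} is any real-valued, possibly
randomized, function $T$ of $(\D,\hat\theta)$. It may depend on $\Theta$ and $c$.

\subsection{Examples}

\subsubsection{Example 1: A Linear Index}
Let $X_2\in\R^d$, $\theta(x_2)=x_2^\top\theta$, $\Theta=[-1,1]^d$ and
$\|\theta\|^2=d^{-1}\sum_j\theta_j^2$. When $X_2$ consists of dummies for $d$ groups of similar
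size, $\|\hat\theta-\theta_0\|$ is comparable to the root mean squared error of the fitted index.

\subsubsection{Example 2: A Nonparametric Index}
Let $X_2\in[0,1]^p$, and let $\Theta$ consist of the functions in the unit ball of the H\"older
space $C^s([0,1]^p)$ that satisfy the location normalization $\theta(0)=0$. The norm is that of
$L_2([0,1]^p)$. Put $b=p/s$. For $\tau\le1$, the logarithm of the $\tau$-covering number of
$\Theta$ in the sup norm is at most $C\tau^{-b}$ (van der Vaart and Wellner (1996, Theorem
2.7.1)). Hence $\Theta$ is a Donsker class when $b<2$.

\subsection{An Informal Account of the Rate}

Suppose that $m_\theta$ oscillates with period $h$. An estimator of $a(\theta)$ then carries noise
of size $n^{-1/2}$ that changes when $\theta$ moves by $h$. A first step that moves a distance $c$
in the most favorable of $d$ directions can collect about $(c/h)\sqrt{d/n}$ of this noise.

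On the other hand, (\ref{flat0}) allows $a$ to have a true peak of width $h$ and height $h^2$. The
second step should be unable to distinguish collected noise from such a peak when
\[
h^2\approx\frac ch\sqrt{\frac dn},\qquad\text{that is,}\qquad h^2\approx(c^2d/n)^{1/3}.
\]
In Example 2 there are about $d=h^{-b}$ directions at scale $h$, which gives the second line of
(\ref{delta}).

Conversely, noise of norm $h$ added to $\hat\theta$ costs $h^2$ by flatness. Its size in each
direction is $h/\sqrt d$, so the perturbed index carries information of order at most $c^2d/h^2$
about the sample. This limits the collected noise to $(c/h)\sqrt{d/n}$, and the same balance
appears.

\section{Minimax Rates and Asymptotic Theory}

\subsection{General Theory}

Fix a constant $L\ge L_0$, where $L_0$ is a large enough number, absolute in Example 1 and
depending on $p$ in Example 2. The constants $C$, and those implicit in $\asymp$, depend only on
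$L$, $p$ and $s$.

\head{Assumption R} The following hold for all $\theta,\theta'\in\Theta$.

\noindent(i) $|S|\le1$, $|W|\le1$, and $\E(\theta(X_2)-\theta'(X_2))^2\le L\|\theta-\theta'\|^2$.

\noindent(ii) The support of $\lambda_\theta(X)$ is an interval in $[-L,L]$, on which its density
lies between $1/L$ and $L$.

\noindent(iii) $\mu_\theta$ is twice continuously differentiable, with
$|\mu_\theta'|\le L$ and $|\mu_\theta''|\le L$.

\noindent(iv) $\E[S\mid X]$ and $\E[W\mid X]$ are $L$-Lipschitz in $X_1$.

\head{Assumption F} $|a(\theta)-a(\theta_0)|\le L\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.

\medskip
Assumption R is a version of Song's Assumptions C1, G1 and G2 with uniform constants. Assumption F
is the conclusion of his Lemma A1. Define the minimax risk and the minimax bias by
\[
\mathcal R_n=\inf_T\sup\E|T-\beta_0|,\qquad\mathcal B_n=\inf_T\sup|\E T-\beta_0| .
\]
The infima are over bounded second steps. The suprema are over pairs $(P,\theta_0)$ that satisfy
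Assumptions R and F, and over first steps of accuracy $c$.

We now define the estimator. Let $R_i$ be the rank of $\lambda_\theta(X_i)$, with ties broken by
$i$. For an integer $k\ge1$ let
\begin{equation}\label{snn}
\hat a(\theta)=\frac1n\sum_{i,j}K_{ij}S_iW_j,\qquad K_{ij}=\frac{1\{1\le|R_i-R_j|\le k\}}{2k}.
\end{equation}
This is a leave-one-out SNN estimator with a uniform kernel and no boundary normalization. In
Example 1 let $\Theta'=\Theta$. In Example 2 let $\Theta'\subset\Theta$ be a $\delta_n^{1/2}$-net of
$\Theta$ with $\log|\Theta'|\le C\delta_n^{-b/2}$. Draw an independent standard Gaussian vector
$\zeta$ in the linear span of $\Theta'$, equipped with $\|\cdot\|$, and set
\begin{equation}\label{est}
\sigma=\frac{c}{\sqrt n\,\delta_n},\qquad
\check\theta=\arg\min_{\theta\in\Theta'}\|\hat\theta+\sigma\zeta-\theta\|,\qquad
\hat\beta=\hat a(\check\theta).
\end{equation}

\head{Theorem 1} \textit{In Example 1 let $1\le d\le n$ and $1/n\le c\le(d/n)^{1/4}$. In Example 2
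let $1/n\le c\le n^{-1/(4+b)}$. Then, with $\delta_n$ as in (\ref{delta}),
\[
\mathcal R_n\asymp n^{-1/2}+\delta_n\qquad\text{and}\qquad\mathcal B_n\asymp\delta_n .
\]
The estimator $\hat\beta$ with any $1\le k\le n\delta_n$ attains both orders.}

\head{Remarks 1} If $\hat\theta$ is independent of $\D$, Lemma U1 below and Assumption F show that
$\hat a(\hat\theta)$ with $k=1$ has risk at most $C(n^{-1/2}+c^2)$ and bias at most $C(n^{-1}+c^2)$,
whatever $d$ or $b$ is. Thus the term $\delta_n$ is caused by the reuse of the sample.

\head{2} The hard instances can be told apart by no test. Two mixtures with $\beta_0=\beta^*$ and
$\beta_0=-\beta^*$, where $\beta^*\asymp\delta_n$, give identical laws to $(\D,\hat\theta)$.

\head{3} The hard first steps need not be told $\theta_0$. Lemma L3 obtains them by adjusting a noisy
pilot estimate on the sample. The theorem makes no claim about a particular algorithm such as maximum
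score estimation. It says that a better guarantee must use more about the algorithm than its
accuracy, or more about the model than Assumptions R and F.

\head{4} Averaging $\hat\beta$ over $\zeta$ gives a nonrandomized estimator with the same bias and no
larger risk.

\medskip
Song's results concern a fixed distribution, so we next show that the threshold is not an artifact of
uniformity. Call $(P,\theta_0)$ \emph{regular} if it satisfies Assumptions R(i)--(iii) and F, and the
maps $\theta\mapsto m_\theta(U_\theta)$ and $\theta\mapsto\mu_\theta(U_\theta)$ are continuous at
$\theta_0$ in $L_2(P)$.

\head{Theorem 2} \textit{Consider Example 2 with $0<b<2$.}

\noindent(i) \textit{Let $\gamma>(2+b)/8$. Compute $\hat\beta$ with $c=n^{-\gamma'}$, where
$(2+b)/8<\gamma'<\min\{\gamma,1\}$, and with $k\to\infty$, $k=o(\sqrt n)$. At every regular pair, if
$\|\hat\theta-\theta_0\|=O_P(n^{-\gamma})$, then
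\[
\sqrt n\,(\hat\beta-\hat a(\theta_0))\overset{P}{\to}0\qquad\text{and}\qquad
\sqrt n\,(\hat\beta-\beta_0)\overset{d}{\to}N(0,V),
\]
where $V=\mathrm{Var}\big(S\mu_0(U_0)+m_0(U_0)(W-\mu_0(U_0))\big)$. The same holds in Example 1 with
$d$ fixed, on putting $b=0$.}

\noindent(ii) \textit{Let $\gamma<(2+b)/8$. For every sequence of second steps $T_n$ there are a regular
pair $(P,\theta_0)$, not depending on $n$, and first steps with
$\|\hat\theta-\theta_0\|_\infty=O_P(n^{-\gamma})$, such that $\sqrt n\,(T_n-\beta_0)$ is not bounded in
probability.}

\medskip
Part (i) recovers the conclusion of Song's Theorem 1 for our functional, with every entropy exponent
below 2. Part (ii) bears on his appendix. There the exponent is below $4/15$, the sup norm radius is
$o(n^{-1/4})$, and R(iv) is not assumed. His Lemma B2 and the last step of its proof assert that the SNN
process is then uniformly bounded in probability. The functions $S\mu_\theta(U_\theta)$ lie in a Donsker
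class, so under Assumption F this would make his plug-in estimator root-$n$ consistent. Since
$(2+b)/8>1/4$, part (ii) excludes this however small $b>0$ is. No change of kernel, bandwidth or
estimator restores it.

The last result shows which extra assumption removes the loss.

\head{Theorem 3} \textit{Consider Example 1 with $d\le n$ and $1/n\le c\le n^{-1/4}$.}

\noindent(i) \textit{If the model also requires every $m_\theta$ to be H\"older continuous with exponent
$\alpha\in(0,1)$ and constant $L$, then $\mathcal R_n\ge C^{-1}(c^2d/n)^{(2+\alpha)/6}$.}

\noindent(ii) \textit{If it requires every $m_\theta$ to be $L$-Lipschitz, or to satisfy the conditions of
R(iii), then $\mathcal R_n\asymp n^{-1/2}+(c^2d/n)^{1/2}$.}

\medskip
So the condition $c^2d=O(1)$, which a standard equicontinuity argument would suggest, is correct when
$m_\theta$ is Lipschitz. It is insufficient under every lower H\"older exponent. We do not claim that the
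bound in (i) is sharp. Song's general theorem imposes no smoothness on $m_\theta$, but his two worked
examples do, so (ii) is the relevant comparison for them.

\subsection{The Examples Revisited}

The table evaluates Theorem 1 at four accuracies. The second is, up to logarithms, the maximum score rate
in growing dimension (Mukherjee, Banerjee and Ritov (2021)). The fourth is the usual nonparametric
regression rate. The last column gives the sufficient condition from Remark 1.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|c}\hline\hline
Example&$c$&Minimax bias&Root-$n$ risk if and only if&Independent $\hat\theta$\\ \hline
1&$(d/n)^{1/2}$&$(d/n)^{2/3}$&$d=O(n^{1/4})$&$d=O(n^{1/2})$\\
1&$(d/n)^{1/3}$&$(d/n)^{5/9}$&$d=O(n^{1/10})$&$d=O(n^{1/4})$\\
2&$n^{-1/3}$&$n^{-10/(18+3b)}$&$b\le2/3$&every $b$\\
2&$n^{-1/(2+b)}$&$n^{-2(4+b)/((2+b)(6+b))}$&$b\le2\sqrt2-2$&$b\le2$\\ \hline
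\end{tabular}
\end{center}

\section{Conclusion}

Flatness controls what a first-step error does to the population functional. It does not control how much
sampling noise the first step can pass on. Under Song's smoothness conditions, and when only the accuracy of
the first step is known, this second effect has exact order $\delta_n$. It is below $n^{-1/2}$ for a
cube-root first step in fixed dimension, but it dominates well inside the Donsker range. The exact rate for
H\"older continuous $m_\theta$ with $0<\alpha<1$ remains open.

\section{The Appendix}

\subsection{Upper Bounds}

\head{Lemma U1} \textit{Under Assumptions R(i)--(iii), for each fixed $\theta$ and all $t\in\R$,
\[
|\E\hat a(\theta)-a(\theta)|\le(L+1)k/n,\qquad
\E\exp\{t(\hat a(\theta)-\E\hat a(\theta))\}\le\exp\{9t^2/(2n)\}.
\]}

\head{Proof} Write $U_i=F_\theta(\lambda_\theta(X_i))$. Almost surely the $U_i$ are distinct and have ranks
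$R_i$. For every $g$ with $|g|\le1$ and Lipschitz constant $L_g$,
\begin{equation}\label{det}
\frac1n\sum_i\Big|\sum_jK_{ij}g(U_j)-g(U_i)\Big|\le\frac1{2nk}\sum_{l=1}^k2l(L_g+1)\le\frac{(L_g+1)k}n .
\end{equation}
Indeed, at lag $l$ the order statistics satisfy $\sum_r(U_{(r+l)}-U_{(r)})\le l$, and at most $2l$ neighbors
are missing at the two ends. For $i\ne j$ we have
$\E[S_iW_j\mid U_1,\dots,U_n]=m_\theta(U_i)\mu_\theta(U_j)$. Also $a(\theta)=\E[m_\theta(U_i)\mu_\theta(U_i)]$.
So (\ref{det}) with $g=\mu_\theta$ gives the first claim.

Deleting one observation from the ranked list removes at most $4k$ ordered pairs of neighbors and creates at
most $2k$. Replacing one observation therefore changes $\hat a(\theta)$ by at most $12k/(2nk)=6/n$. The bounded
differences inequality (McDiarmid (1989)) bounds the moment generating function by
$\exp\{t^2n(6/n)^2/8\}$.\done

Let $\theta^*$ be defined as $\check\theta$ in (\ref{est}), but with $\theta_0$ in place of $\hat\theta$. It is
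independent of $\D$. Let $\mathbb Q$ and $\mathbb Q^*$ be the laws of $(\D,\check\theta)$ and $(\D,\theta^*)$.
The conditions of Theorem 1 imply $\max\{c^2,1/n\}\le\delta_n\le1$.

\head{Lemma U2} \textit{Under the conditions of Theorem 1,
\[
\mathrm{KL}(\mathbb Q\|\mathbb Q^*)\le n\delta_n^2/2\qquad\text{and}\qquad
\E\|\check\theta-\theta_0\|^2+\E\|\theta^*-\theta_0\|^2\le C\delta_n .
\]}

\head{Proof} Let $\Pi$ be the orthogonal projection onto the span of $\Theta'$. With a fixed rule for ties,
$\check\theta$ and $\theta^*$ are the same function of $\Pi\hat\theta+\sigma\zeta$ and of
$\Pi\theta_0+\sigma\zeta$. Given $(\D,\hat\theta)$, the divergence between these two Gaussian laws is at most
$\|\hat\theta-\theta_0\|^2/(2\sigma^2)$. The chain rule and data processing give
$\mathrm{KL}(\mathbb Q\|\mathbb Q^*)\le c^2/(2\sigma^2)=n\delta_n^2/2$.

In Example 1, projection onto $\Theta$ is a contraction, so
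$\E\|\check\theta-\theta_0\|^2\le c^2+\sigma^2d=c^2+\delta_n$.

In Example 2, choose $\theta_1\in\Theta'$ within $\delta_n^{1/2}$ of $\theta_0$. The definition of $\check\theta$
gives $\|\check\theta-\theta_1\|^2\le2\langle\hat\theta+\sigma\zeta-\theta_1,\check\theta-\theta_1\rangle$. Hence
\[
\|\check\theta-\theta_1\|\le2\|\hat\theta-\theta_1\|+2\sigma\max_{\theta\in\Theta'\setminus\{\theta_1\}}
\frac{|\langle\zeta,\theta-\theta_1\rangle|}{\|\theta-\theta_1\|}.
\]
The maximum is over fewer than $|\Theta'|$ absolute standard normal variables, so its second moment is at most
$C\delta_n^{-b/2}$. Since $\sigma^2\delta_n^{-b/2}=\delta_n$, the bound for $\check\theta$ follows. The bound for
$\theta^*$ is the case $\hat\theta=\theta_0$.\done

\head{Proof of Theorem 1, upper bounds} Let $G(\D,\theta)=\hat a(\theta)-\E\hat a(\theta)$, the expectation being
taken at fixed $\theta$. Lemma U1 and independence give $\E_{\mathbb Q^*}e^{tG}\le e^{9t^2/(2n)}$. Apply the
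Donsker--Varadhan inequality
\[
\E_{\mathbb Q}f\le\mathrm{KL}(\mathbb Q\|\mathbb Q^*)+\log\E_{\mathbb Q^*}e^f
\]
to $f=\pm tG$ and to $f=t|G|$, and optimize over $t>0$. By Lemma U2,
\[
|\E_{\mathbb Q}G|\le3\delta_n,\qquad\E_{\mathbb Q}|G|\le3\delta_n+4n^{-1/2}.
\]
By Lemma U1 and Assumption F,
\[
|\hat\beta-\beta_0-G(\D,\check\theta)|\le(L+1)k/n+L\|\check\theta-\theta_0\|^2 .
\]
The right side has expectation at most $C\delta_n$.\done

\head{Proof of Theorem 2(i)} First take a deterministic sequence $\theta_n\to\theta_0$. Write $U_i,m,\mu$ for the
objects at $\theta_n$, and put $e_i^S=S_i-m(U_i)$ and $e_i^W=W_i-\mu(U_i)$. By (\ref{det}),
\begin{align*}
\hat a(\theta_n)={}&\frac1n\sum_i\{S_i\mu(U_i)+m(U_i)e_i^W\}+O(k/n)\\
&+\frac1n\sum_{i,j}K_{ij}e_i^Se_j^W+\frac1n\sum_j\Big\{\sum_iK_{ij}m(U_i)-m(U_j)\Big\}e_j^W .
\end{align*}
Given the $U_i$, the pairs $(e_i^S,e_i^W)$ are independent and centered, with variances at most one. So the first
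sum on the second line has second moment at most $2n^{-2}\sum K_{ij}^2\le1/(nk)$.

For the last sum, fix a Lipschitz function $g$ with $|g|\le1$. The matrix $(K_{ij})$ is symmetric and
substochastic, hence a contraction in $\ell_2$. Write $m=g+(m-g)$ and apply (\ref{det}) to $g$. The $L_2(P)$ norm
of the last sum is then at most
\[
n^{-1/2}\{2\|m-g\|_{L_2[0,1]}+o(1)\}.
\]
By R(i), $\lambda_{\theta_n}(X)\to\lambda_0(X)$ in $L_2(P)$. By P\'olya's theorem $U_{\theta_n}\to U_0$ in
probability. Regularity then gives $\|m-g\|_{L_2[0,1]}\to\|m_0-g\|_{L_2[0,1]}$, which can be made arbitrarily
small. So the last sum is $o_P(n^{-1/2})$.

The summands on the first line have mean $a(\theta_n)$. They converge in $L_2(P)$ to
$\psi=S\mu_0(U_0)+m_0(U_0)(W-\mu_0(U_0))$. Therefore
\begin{equation}\label{lin}
\sqrt n\,(\hat a(\theta_n)-a(\theta_n))=\frac1{\sqrt n}\sum_i(\psi_i-\beta_0)+o_P(1).
\end{equation}
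This holds for every $\theta_n\to\theta_0$. So it holds at $\theta_0$, and also at $\theta^*$, which is consistent
and independent of $\D$.

Replace $\hat\theta$ by $\theta_0$ on the event $\|\hat\theta-\theta_0\|>c$, whose probability tends to zero. Lemma U2
then applies, and the choice of $\gamma'$ gives $\sqrt n\,\delta_n\to0$. By Assumption F,
$a(\theta^*)-\beta_0=o_P(n^{-1/2})$. By Pinsker's inequality, the total variation distance between $\mathbb Q$ and
$\mathbb Q^*$ tends to zero. Hence $\sqrt n\,(\hat\beta-\beta_0)$ equals the right side of (\ref{lin}), which proves
both claims.\done

\subsection{Lower Bounds}

Let $1/h\ge2$ be an integer. A \emph{cell system} with parameters $(d,h)$ consists of disjoint sets $Q_1,\dots,Q_d$ of
nonzero values of $X_2$, a probability measure $\nu$ with $\nu(Q_j)=1/d$, and a linear map
$\vartheta\mapsto\theta_\vartheta$ on $\R^d$, with two properties.
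\begin{itemize}
\item[(a)] $\theta_\vartheta=\vartheta_j$ on $Q_j$, $\|\theta_\vartheta\|^2\le d^{-1}\sum_j\vartheta_j^2$, and
$\theta_\vartheta\in\Theta$ for $\vartheta\in[0,h]^d$.
\item[(b)] For $\theta,\theta'\in\Theta$, $|\theta|\le1$ on every $Q_j$ and
$\int(\theta-\theta')^2d\nu\le2^p\|\theta-\theta'\|^2$, where $p=0$ in Example 1.
\end{itemize}
In Example 1, let $Q_j$ consist of the $j$-th unit vector and let $\theta_\vartheta=\vartheta$.

In Example 2, fix a $C^\infty$ function $0\le\phi\le1$, compactly supported in $(0,1)^p$ and equal to one on
$[1/4,3/4]^p$. For a cube in $[0,1]^p$ with side $\rho_j$, let $\phi_j$ be the copy of $\phi$ scaled to that cube, and
let $Q_j$ be the concentric cube with side $\rho_j/2$. By scaling, there is $\kappa=\kappa(p,s)>0$ such that, for any
countable family of cubes with disjoint interiors,
\begin{equation}\label{bump}
\sum_j\vartheta_j\phi_j\in\Theta\qquad\text{whenever }|\vartheta_j|\le\kappa\rho_j^s\text{ for all }j .
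\end{equation}
Divide $[0,1]^p$ into $d=N^p$ equal cubes, put $\theta_\vartheta=\sum_j\vartheta_j\phi_j$, and let $\nu$ be uniform on
$\bigcup_jQ_j$. This is a cell system when $h\le\kappa N^{-s}$.

We now define the laws. Let $0<A\le1$, $0<\Delta\le h^2$ and $\omega=2\pi/h$. Fix a $C^\infty$ function $q$ with
$1_{[-3,3]}\le q\le1_{[-4,4]}$, and put
\[
r(x)=\frac{2+A\cos\omega x}{2-A\cos\omega x}\,1\{|x|\le5\},\qquad\chi(x)=\cos^4(\pi x/2)\,1\{|x|\le1\}.
\]
Let $M=\int(r+q)$, which lies in $[9,38]$. For a sign $\epsilon$ and $\vartheta\in[0,h]^d$, take
$\theta_0=\theta_\vartheta$ and define $P_{\epsilon,\vartheta}$ as the sum of two parts.
\begin{itemize}
\item In the reference group, $X_2=0$, $S=1$, $W=0$, and $X_1$ has subdensity $r/M$.
\item In the other group, $(X_1,X_2)$ has measure $M^{-1}q(x)\,dx\,\nu(dv)$, $S=0$, and $W\in\{-1,1\}$ with
\[
\E[W\mid X]=\epsilon\Delta\,\chi(X_1)\cos\big(\omega(X_1+\theta_0(X_2))\big).
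\]
\end{itemize}

\head{Lemma L1} \textit{The pair $(P_{\epsilon,\vartheta},\theta_\vartheta)$ satisfies Assumptions R and F, and
\begin{equation}\label{aform}
a(\theta)=\epsilon\beta^*\int\cos\big(\omega(\theta-\theta_0)\big)\,d\nu,\qquad
\beta^*=\frac{3A\Delta}{32M}\ge\frac{A\Delta}{500}.
\end{equation}
If $A=h^\alpha$, every $m_\theta$ is $\alpha$-H\"older with constant $L$. If $h=1/2$, every $m_\theta$ satisfies the
conditions of R(iii).}

\head{Proof} Constants $C$ in this proof are absolute. Condition R(i) follows from (b) and $\theta(0)=0$. Condition R(iv)
holds because $S$ is a function of $X_2$ and $\Delta\omega\le\pi$. Define
\begin{align*}
q_\theta(x)&=\int q(x-\theta(v))\,\nu(dv),\\
w_\theta(x)&=\epsilon\Delta\int\chi(x-\theta(v))\cos\big(\omega(x-\theta(v)+\theta_0(v))\big)\,\nu(dv).
\end{align*}
The index has support $[-5,5]$, and its density there is $f=(r+q_\theta)/M\in[1/114,1]$. This gives R(ii). Moreover,
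\[
\E[S\mid\lambda_\theta(X)=x]=\frac{r(x)}{r(x)+q_\theta(x)},\qquad
g(x):=\E[W\mid\lambda_\theta(X)=x]=\frac{w_\theta(x)}{r(x)+q_\theta(x)}.
\]
The function $\chi$ is of class $C^3$. On $[-5,5]$ and for $l\le2$ we have $|w_\theta^{(l)}|\le C\Delta h^{-l}$ and
$|f^{(l)}|\le Ch^{-l}$, so $|g^{(l)}|\le C\Delta h^{-l}$. At $u=F_\theta(x)$,
\[
\mu_\theta'=g'/f,\qquad\mu_\theta''=g''/f^2-g'f'/f^3 .
\]
Both are bounded by $C\Delta/h^2\le C$, which gives R(iii). The same calculation applies to $m_\theta$ when $h=1/2$. The
H\"older claim follows from $|r(x)-r(x')|\le CA\min\{1,|x-x'|/h\}$ on $[-5,5]$, since $q_\theta$ and $F_\theta^{-1}$ are
Lipschitz with absolute constants.

Next, $a(\theta)=\E[m_\theta(U_\theta)\,\E[W\mid X]]$. Where $\E[W\mid X]\ne0$, the index lies in $[-2,2]$. On that
interval $q_\theta=1$, so the regression of $S$ equals $(2+A\cos\omega x)/4$. Thus
\[
a(\theta)=\frac{\epsilon\Delta}{4M}\iint\chi(x)\big\{2+A\cos\big(\omega(x+\theta(v))\big)\big\}
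\cos\big(\omega(x+\theta_0(v))\big)\,dx\,\nu(dv).
\]
On $[-1,1]$ we have $\chi(x)=\frac38+\frac12\cos\pi x+\frac18\cos2\pi x$. Hence
\begin{equation}\label{orth}
\int\chi=\frac34,\qquad\int\chi(x)e^{2\pi\mathrm ijx}\,dx=0\quad\text{for integers }|j|\ge2 .
\end{equation}
This proves (\ref{aform}). Finally, $|a(\theta)-a(\theta_0)|\le\frac12\beta^*\omega^2\int(\theta-\theta_0)^2d\nu$ and
$\beta^*\omega^2\le C$. Together with (b), this gives Assumption F.\done

We turn to the first steps. Relative to the law with $\Delta=0$, the likelihood of $\D$ under $P_{\epsilon,\vartheta}$ is
$\prod_j\ell_j^\epsilon(\vartheta_j)$, where
\[
\ell_j^\epsilon(t)=\prod_{i:X_{2i}\in Q_j}\big\{1+\epsilon\Delta W_i\chi(X_{1i})\cos\big(\omega(X_{1i}+t)\big)\big\}.
\]
Define a map $\Psi^\epsilon$ from $[0,h]^d$ to itself, and a first step at $(P_{\epsilon,\vartheta},\theta_\vartheta)$, by
\begin{equation}\label{first}
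\Psi_j^\epsilon(\vartheta)=h\,\frac{\int_0^{\vartheta_j}\ell_j^\epsilon(t)\,dt}{\int_0^h\ell_j^\epsilon(t)\,dt},\qquad
\hat\theta=\theta_{\Psi^\epsilon(\vartheta)} .
\end{equation}

\head{Lemma L2} (i) \textit{If $\vartheta$ is drawn uniformly from $[0,h]^d$, the law of $(\D,\hat\theta)$ does not depend on
$\epsilon$.}

\noindent(ii) \textit{Under every $P_{\epsilon,\vartheta}$,
\[
\E\sup_{\epsilon',\vartheta'}\|\theta_{\Psi^{\epsilon'}(\vartheta')}-\theta_{\vartheta'}\|^2\le18\,nh^2\Delta^2/d .
\]}

\head{Proof} (i) The function $\ell_j^+$ has period $h$, and $\ell_j^-(t)=\ell_j^+(t+h/2)$. So the marginal likelihood
$\prod_jh^{-1}\int_0^h\ell_j^\epsilon$ of $\D$ is the same for both signs. Given $\D$, the $\vartheta_j$ are independent, and
$\Psi_j^\epsilon/h$ is the continuous conditional CDF of $\vartheta_j$. Hence $\Psi^\epsilon(\vartheta)$ is uniform on $[0,h]^d$
and independent of $\D$, for either sign.

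(ii) Let $N_j$ be the number of observations with $X_{2i}\in Q_j$, and put
\[
Z_j=\sum_{i:X_{2i}\in Q_j}W_i\chi(X_{1i})e^{\mathrm i\omega X_{1i}} .
\]
Since $0\le y-\log(1+y)\le y^2$ for $|y|\le1/2$, the oscillation of $\log\ell_j^{\epsilon'}$ is at most
$\Omega_j=2\Delta|Z_j|+\Delta^2N_j$. So $\ell_j^{\epsilon'}$ is everywhere at least $e^{-\Omega_j}$ times its average over
$[0,h]$. Integrating over $[0,\vartheta_j']$ and over $[\vartheta_j',h]$ gives
\begin{equation}\label{disp}
|\Psi_j^{\epsilon'}(\vartheta')-\vartheta_j'|\le h(1-e^{-\Omega_j})\le h\min\{1,\Omega_j\}.
\end{equation}
Each observation contributes to $Z_j$ a term with second moment at most $1/d$ and mean at most $\Delta/d$ in modulus. Thus
$\E|Z_j|^2\le n/d+(n\Delta/d)^2$, and also $\E N_j\le n/d$. With $y=n\Delta^2/d$,
\[
\E\min\{1,\Omega_j\}^2\le\min\{1,\,8\Delta^2\E|Z_j|^2+2\Delta^2\E N_j\}\le\min\{1,10y+8y^2\}\le18y .
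\]
Property (a) completes the proof.\done

\head{Proof of Theorem 1, lower bounds} Suppose that $18nh^2\Delta^2/d\le c^2$. Then (\ref{first}) is a first step of accuracy
$c$ at every pair $(P_{\epsilon,\vartheta},\theta_\vartheta)$, and $\beta_0=\epsilon\beta^*$. By Lemma L2(i), a second step $T$ has
the same law in the two mixtures over $\vartheta$. Apply $|y-\beta^*|+|y+\beta^*|\ge2\beta^*$ to $y=T$ and to $y=\E T$. This shows
that
\begin{equation}\label{master}
\min\{\mathcal R_n,\mathcal B_n\}\ge A\Delta/500\qquad\text{whenever}\qquad18nh^2\Delta^2/d\le c^2 .
\end{equation}

Take $A=1$ and $\Delta=h^2$, and write $\tau=\delta_n^{1/2}\le1$. In Example 1 let $1/h=\lceil2/\tau\rceil$. Then
$18nh^6/d\le n\tau^6/d=c^2$. In Example 2 let
\[
N=\lceil\tau^{-1/s}\rceil,\qquad1/h=\big\lceil\max\{2,2^s/\kappa\}/\tau\big\rceil .
\]
Then $h\le\kappa N^{-s}$, $d\ge\tau^{-b}$, and $18nh^6/d\le n\tau^{6+b}=c^2$. In both examples $\Delta\asymp\delta_n$, so
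(\ref{master}) gives the lower bounds of order $\delta_n$.

For the term $n^{-1/2}$, let $X_1$ be uniform on $[0,1]$, $X_2=0$, $S=1$ and $\hat\theta=\theta_0=0$. Let $W\in\{-1,1\}$ be
independent of $X$, with mean $\pm1/(4\sqrt n)$. Then $a\equiv\E W$, and Le Cam's two-point method gives
$\mathcal R_n\ge C^{-1}n^{-1/2}$.\done

The next lemma justifies Remark 3.

\head{Lemma L3} \textit{Let $\bar\theta=\theta_0+\xi$ be a pilot estimate, where $\xi$ is independent of $\D$ and has a fixed law
with $\E\|\xi\|^2\le c^2$. Suppose that $18nh^2\Delta^2/d\le c^2$. There are two randomized rules $\hat\theta^+$ and
$\hat\theta^-$, using only $(\bar\theta,\D)$, that have accuracy $2c$ at every pair $(P_{\epsilon,\vartheta},\theta_\vartheta)$ and
satisfy Lemma L2(i) with $\hat\theta=\hat\theta^\epsilon$.}

\head{Proof} Rule $\epsilon$ draws $\vartheta'$ from the conditional law of $\vartheta$ given $(\bar\theta,\D)$ in the mixture with
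sign $\epsilon$. It reports the projection of $\bar\theta+\theta_{\Psi^\epsilon(\vartheta')}-\theta_{\vartheta'}$ onto the closed
convex set $\Theta$. Its accuracy follows from Lemma L2(ii). In that mixture, $(\vartheta',\bar\theta,\D)$ has the same law as
$(\vartheta,\bar\theta,\D)$. So, jointly with $\D$, the report is distributed as the projection of
$\xi+\theta_{\Psi^\epsilon(\vartheta)}$. By Lemma L2(i) this joint law does not depend on $\epsilon$.\done

\head{Proof of Theorem 2(ii)} We superpose the construction at infinitely many scales. We may assume $\gamma>1/4$. Since
$\gamma<(2+b)/8$, there is $\eta<1/4$ with
\begin{equation}\label{eta}
\eta(3+b/2)-1/2>\gamma .
\end{equation}
As $\gamma>\eta$, this implies $\eta(4+b)>1$.

For $l\ge1$ put $n_l=2^{2^{l+l_0}}$, $1/h_l=\lceil n_l^\eta\rceil$ and $\omega_l=2\pi/h_l$. Take $l_0$ so large that $1/h_1\ge2$,
$1/h_{l+1}\ge1/h_l+2$ and $h_l\le\kappa2^{-ls}$ for all $l$. Divide the block $B_l=[2^{-l},2^{1-l}]^p$ into
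\[
d_l=\big\lfloor2^{-l}(\kappa/h_l)^{1/s}\big\rfloor^p=n_l^{\eta b+o(1)}
\]
equal cubes, with bumps $\phi_{lj}$ and central cubes $Q_{lj}$. For $\vartheta_{lj}\in[0,h_l]$, the function
$\theta_0=\sum_{l,j}\vartheta_{lj}\phi_{lj}$ lies in $\Theta$ by (\ref{bump}). Let $\nu$ be uniform on the union of all the $Q_{lj}$.
Its density is at most $4^p$, and $\nu(B_l)\asymp2^{-lp}$.

Given signs $\epsilon_l$, modify the law of Lemma L1 as follows. Take $r=1_{[-5,5]}$ and again $M=\int(r+q)$. In the reference group
set $S=\varsigma(X_1)$, where $\varsigma(x)=\sum_l2^{-l}\cos\omega_lx$. In the other group, use $(\epsilon_l,h_l^2,\omega_l)$ in place
of $(\epsilon,\Delta,\omega)$ when $X_2\in B_l$.

We check that each such pair is regular. On $[-5,5]$ the index has density $(1+q_\theta)/M$. The regressions of $S$ and $W$ on it are
$\varsigma/(1+q_\theta)$ and $w_\theta/(1+q_\theta)$. Block $l$ contributes at most $C\nu(B_l)$ to the $C^2$ norm of $w_\theta$, with $C$
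absolute, so R(i)--(iii) hold. As $\theta\to\theta_0$, the functions $q_\theta$ and $w_\theta$ converge uniformly and the index converges
in probability. Since $\varsigma$ is continuous, both regressions converge in $L_2(P)$. By (\ref{orth}), products of different
frequencies integrate to zero against $\chi$, and
\[
a(\theta)=\frac3{16M}\sum_l\epsilon_l2^{-l}h_l^2\int_{B_l}\cos\big(\omega_l(\theta-\theta_0)\big)\,d\nu .
\]
This gives Assumption F. It also gives $\beta_0=\sum_l\epsilon_l\beta_l^*$, with constants $\beta_l^*=n_l^{-2\eta+o(1)}$.

At $n=n_l$, let $\hat\theta$ apply the map (\ref{first}) to the coefficients in block $l$ and leave the others at their true values. At
other sample sizes let $\hat\theta=\theta_0$. At $n=n_l$ the expected count in a cell of block $l$ is $\bar N=n^{1-\eta b+o(1)}$. So
eventually $\bar N\ge n^{1/2}$ and $\bar Nh_l^4\le1$. By Bernstein's inequality and a union bound, with probability tending to one, all
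cells of block $l$ satisfy
\[
N_j\le2\bar N,\qquad|Z_j|\le\bar Nh_l^2+\bar N^{1/2}\log n .
\]
On this event, (\ref{disp}) and (\ref{eta}) give
\[
\|\hat\theta-\theta_0\|_\infty\le Ch_l^3\bar N^{1/2}\log n=n^{1/2-\eta(3+b/2)+o(1)}=o(n^{-\gamma}).
\]
This holds for every choice of the signs and coefficients.

Finally, draw all $\epsilon_l$ and $\vartheta_{lj}$ independently and uniformly. Let $\pi_l$ be the probability, given these draws, that
$|T_{n_l}-\beta_0|\ge\beta_l^*$. Condition on the draws outside block $l$. The likelihood factors over blocks, so the proof of Lemma L2(i)
shows that $(\mathcal D_{n_l},\hat\theta)$ is independent of $\epsilon_l$. Changing $\epsilon_l$ changes $\beta_0$ by $2\beta_l^*$. Hence
$\E\pi_l\ge1/2$, and the reverse Fatou lemma gives $\E\limsup_l\pi_l\ge1/2$. So one fixed choice of signs and coefficients has
$\limsup_l\pi_l\ge1/2$. Since $\eta<1/4$, we have $\sqrt{n_l}\,\beta_l^*\to\infty$.\done

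\subsection{Proof of Theorem 3}

For (i), use (\ref{master}) with $h$ and $\Delta$ as in the proof of Theorem 1 and with $A=h^\alpha$. For the lower bound in (ii), use it
with $h=1/2$, $A=1$ and $\Delta=\frac14(c^2d/n)^{1/2}$. By Lemma L1 these laws lie in the respective restricted models. So do the two laws
that gave the bound $n^{-1/2}$.

For the upper bound in (ii), let $\mathcal F$ be the class of $L^2$-Lipschitz maps from $[-L,L]$ to $[-1,1]$. Put $Y_\pm=(S\pm W)/2$ and
\[
J^\pm_{f,\theta}=2Y_\pm f(\lambda_\theta(X))-f(\lambda_\theta(X))^2 .
\]
The regression of $Y_\pm$ on the index extends to a member of $\mathcal F$. Hence
$\sup_{f\in\mathcal F}PJ^\pm_{f,\theta}=\E\big[(\E[Y_\pm\mid U_\theta])^2\big]$, and
\[
a(\theta)=\sup_{f\in\mathcal F}PJ^+_{f,\theta}-\sup_{f\in\mathcal F}PJ^-_{f,\theta}.
\]
Let $T$ be this expression with the empirical measure $P_n$ in place of $P$ and with $\theta=\hat\theta$. Then
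$|T-a(\hat\theta)|\le2\Gamma(\|\hat\theta-\theta_0\|)$, where $\Gamma(t)$ is the supremum of $|(P_n-P)J^\pm_{f,\theta}|$ over both signs,
$f\in\mathcal F$, and $\theta\in\Theta$ with $\|\theta-\theta_0\|\le t$.

Given the sample, the symmetrized empirical process has sub-Gaussian increments for the metric
$4\|f-f'\|_\infty+4L^2\|\theta-\theta'\|_n$, where $\|\theta\|_n^2=P_n\theta(X_2)^2$. It vanishes at $f=0$. We use two facts from Talagrand
(2014, Chapter 2). The expected supremum of a sub-Gaussian process is at most a constant times the functional $\gamma_2$ of its index set.
For a subset of a Hilbert space, $\gamma_2$ is at most a constant times its Gaussian width.

Taking products of partitions, the $\gamma_2$ of our index set is at most a constant times the sum of those of its two factors. That of
$\mathcal F$ is bounded, because its entropy is of order $1/\varepsilon$. If $v_1,\dots,v_d$ is an orthonormal basis for $\|\cdot\|$, the
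Gaussian width of the second factor is at most $t(\sum_j\|v_j\|_n^2)^{1/2}$. By R(i), this has expectation at most $t\sqrt{Ld}$. Hence
\[
\E\Gamma(t)\le C(1+t\sqrt d)/\sqrt n .
\]

Each $\Gamma(t)$ has bounded differences $6/n$. With $t_j=j/\sqrt d$, the bounded differences inequality gives
\[
\sum_{j\ge1}\E\big(\Gamma(t_j)-\E\Gamma(t_j)-j/\sqrt n\big)_+\le C/\sqrt n .
\]
Round $\|\hat\theta-\theta_0\|$ up to the nearest $t_j$ to obtain $\E\Gamma(\|\hat\theta-\theta_0\|)\le C(1+c\sqrt d)/\sqrt n$. Finally,
Assumption F gives $\E|a(\hat\theta)-\beta_0|\le Lc^2\le Ln^{-1/2}$.\done

\end{document}
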